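\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumitem,booktabs}
\usepackage[margin=0.9in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\D}{\mathbb{D}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\aff}{\operatorname{aff}_2}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Finite termination of permutation projections\\ for rational Markov chains with large level sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choi, Hird and Wang improve a reversible transition matrix $P$ by repeatedly replacing it with $\frac12(P+QPQ)$, where $Q$ is an involution of the states that preserves the stationary distribution. We ask when finitely many such projections attain exactly the average $P_\star$ of $P$ over all equi-probability permutations. First, let $P$ be rational with common denominator $q$ on $n$ states, let the stationary distribution have $L$ level sets, and put $N=L+\log_2(2nq)$. If each level set has at most two or at least $N^C$ states, for an absolute constant $C$, then $P_\star$ is attained if and only if it is an affine combination of relabelled copies of $P$ with dyadic coefficients. In that case $N^C$ projections suffice. Second, for the uniform distribution and all sufficiently large $n$, we treat every rational $P$, whatever its denominator. There are exactly two obstructions, given by congruences modulo the odd primes dividing $n$ and $n-1$. Together with the known trace condition, this characterizes the chains in this class that can be projected into an independent sampler. Third, again for the uniform distribution and large $n$, one sequence of $(\log n)^{O(1)}$ projections attains $P_\star$ for all real $P$ satisfying two linear equations. As an illustration, the random walk on a large $r$-regular graph can be projected exactly onto the walk on the complete graph if and only if $r/(n-1)$ is a dyadic rational.
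\end{abstract}

\section{Introduction}

Given a transition matrix $P$ on $n$ states that is reversible with respect to $\pi$, \citet{CHW} study the projection
\begin{align}\label{eq:proj}
	\overline{P}(Q)=\frac12(P+QPQ),
\end{align}
where $Q$ is the permutation matrix of an involution preserving $\pi$. Projecting along a sequence of involutions gives samplers $R_0=P,R_1,R_2,\ldots$. One step of $R_k$ costs one step of $P$, $k$ fair coins and at most $2k$ evaluations of involutions. If we cycle through involutions that generate all $\pi$-preserving permutations, then $R_k$ converges to the average $P_\star$ of $P$ over these permutations.

This paper asks for which $P$ the involutions can be chosen so that $R_k=P_\star$ for a \emph{finite} $k$. The question is prompted by Section 5 of \citet{CHW}, which concerns the independent sampler $\Pi$ whose rows all equal $\pi$. That section exhibits a three-state chain with $R_1=\Pi$ and gives necessary conditions in terms of the trace and of Sylvester's equation. For uniform $\pi$ it also shows that the limit is $\Pi$ exactly when $\Tr(P)=1$. It gives no sufficient condition at finite $k$.

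The answer turns out to be arithmetic. Since the coins are fair, $R_k$ is a mixture of relabelled copies of $P$ with dyadic weights. These mixtures are very special, because their weights must factor as a product of $k$ two-point distributions. Our main finding is that, for rational chains whose level sets are large, the factorization is no constraint: if any dyadic combination equals $P_\star$, even one with negative weights, then so does some $R_k$.

The results are stated in Section \ref{sec:results}. Theorem \ref{thm:general} proves this principle for general $\pi$. It assumes that each level set of $\pi$ with more than two states is larger than a fixed polynomial in the number of level sets, in $\log n$ and in the bit length of the entries of $P$. The same polynomial bounds the number of projections. For uniform $\pi$ and large $n$, Theorem \ref{thm:uniform} removes the restriction on the bit length and reduces the criterion to two congruences. In the same setting, Theorem \ref{thm:universal} gives a single sequence of projections that works on a subspace of codimension two of the real symmetric chains. We then give examples, including the path walk of \citet{DHN}, and show that neither rationality nor a condition on the size can simply be dropped.

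Section \ref{sec:window} shows how to prescribe a small principal submatrix exactly. In Section \ref{sec:absorb} we use such a submatrix to cancel the error left by approximate averaging, and deduce Theorem \ref{thm:general}. Section \ref{sec:uniform} treats the uniform case. Four auxiliary lemmas use standard techniques, and their proofs are postponed to Section \ref{sec:proofs}. The Appendix lists the notation.

These are existence results. We do not estimate the absolute constants, and we do not claim that the involutions are cheap to find or to evaluate.

\subsection{Related Work}

The closest earlier result concerns vectors. \citet[Theorem 1]{CGC} consider $n\ge4$ integers with an integer mean, where a step replaces two entries by their average. They prove that the vector can be made constant if and only if, for each odd $b$ modulo which all entries are congruent, the mean is congruent to them too. This is our condition on the diagonal of $P$. Their theorem does not extend directly to the other entries, since a single transposition in \eqref{eq:proj} averages two whole rows and two whole columns. To our knowledge the matrix problem has not been studied. Our Lemma \ref{lem:descent} borrows their method of averaging entries of equal parity while avoiding steps that create a congruence. Earlier, \citet{SLJJ} showed that one sequence of pairwise averages makes every vector constant only when $n$ is a power of two.

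A second line of work allows coins of arbitrary bias and asks for a random product that is exactly uniform on a group, or on points or pairs. See \citet{AH}, \citet{GJRS}, \citet{JJL} and \citet{ABGV}. Fair coins cannot give uniformity on pairs when $n\ge3$, so in our problem the involutions must depend on $P$. Averages of Markov kernels over a whole group, taken as a single operation, are studied by \citet{CW} and \citet{CLW}.

Our main argument follows the absorbing method of extremal combinatorics \citep{RRS,K}, in which a flexible structure is reserved in advance to correct an approximate solution. The signed four-cycles that we reserve, and the use of signed solutions, come from the theory of integral designs \citep{GJ,W}. Realizing a dyadic mixture digit by digit is the idea of \citet{KY}, and also of the dilution algorithm of \citet{TUTA}.

\section{Dyadic mixtures and criteria for finite termination}\label{sec:results}

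Let $\mathcal X$ be a set of $n$ states, $\pi$ a probability mass with full support, and $\mathcal L(\pi)$ the set of $\pi$-reversible transition matrices. The level sets of $\pi$ are called \emph{levels}, and $G$ is the group of permutations that preserve each level. For a matrix $A$, an element $g\in G$ and an involution $\psi\in G$, put
\begin{align*}
	A^g(x,y):=A(gx,gy),\qquad T_\psi A:=\frac12(A+A^\psi),\qquad A_\star:=\frac1{|G|}\sum_{g\in G}A^g.
\end{align*}
Thus $T_\psi P$ is the projection \eqref{eq:proj}. A \emph{word} of length $k$ is a composition of $k$ maps $T_\psi$. It is a word \emph{on $U$} if its involutions fix every state outside $U$.

\begin{definition}
	A matrix $P\in\mathcal L(\pi)$ \emph{terminates} in $k$ steps if some word of length $k$ maps $P$ to $P_\star$.
\end{definition}

Words do not change $P_\star$. Hence $R_k=\Pi$ is achievable if and only if $P$ terminates and $P_\star=\Pi$. The last condition is linear in $P$, and for uniform $\pi$ it reads $\Tr(P)=1$.

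Let $\D:=\Z[1/2]$ be the ring of dyadic rationals. Its elements can be reduced modulo any odd integer. The \emph{dyadic affine hull} of a set $Y$ of vectors is
\begin{align*}
	\aff(Y):=\Big\{\sum_i c_iy_i;~y_i\in Y,~c_i\in\D,~\sum_ic_i=1\Big\}.
\end{align*}
If it contains $0$, it is the $\D$-module spanned by the differences of elements of $Y$. For a function $f$, we write $\aff(f)$ for the hull of its set of values.

\begin{theorem}[General stationary distribution]\label{thm:general}
	There is an absolute constant $C$ with the following property. Let $\pi$ have $L$ levels, let $P\in\mathcal L(\pi)$ have rational entries with common denominator $q$, and put $N:=L+\log_2(2nq)$. Suppose that each level has at most $2$ or at least $N^C$ states. Then the following are equivalent:
	\begin{enumerate}[label=(\roman*)]
		\item $P$ terminates;
		\item $P_\star\in\aff\{P^g;~g\in G\}$;
		\item $P$ terminates in at most $N^C$ steps.
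	\end{enumerate}
\end{theorem}

\subsection{The discrete uniform distribution}

Now let $\pi$ be uniform on $\{1,\ldots,n\}$, with $n\ge3$. Then $P-P_\star$ lies in the space $\mathcal Z$ of real symmetric matrices with zero row sums and zero trace. For $A\in\mathcal Z$ define
\begin{align}\label{eq:dh}
	d(x):=A(x,x),\qquad h(x,y):=A(x,y)+\frac{d(x)+d(y)}{n-2}\quad(x\ne y).
\end{align}
We have $\sum_xd(x)=0$, and $\sum_{y\ne x}h(x,y)=0$ for each $x$. The map $A\mapsto(d,h)$ is a linear bijection onto the pairs with these properties and $h$ symmetric. It commutes with relabelling, so words act on $d$ and $h$ separately. When $A=P-P_\star$ we write $d_P$ and $h_P$.

Call a rational-valued function $f$ on a finite set \emph{blocked} if it is nonzero and its primitive integer multiple is constant modulo an odd prime. If $f$ is primitive and $g$ is the greatest common divisor of its differences, then $\aff(f)=f(x)+g\D$ and $\gcd(f(x),g)=1$ for any $x$. Therefore
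\begin{align}\label{eq:blocked}
	f\text{ is not blocked}\iff 0\in\aff(f).
\end{align}
If the values of $f$ at some $m$ points sum to zero, a prime that blocks $f$ must divide $m$. So $d_P$ can be blocked only by a prime dividing $n$, and $h_P$ only by a prime dividing $n-1$.

\begin{theorem}[Two congruences]\label{thm:uniform}
	There is an absolute constant $n_0$ such that, for $n\ge n_0$ and every rational symmetric transition matrix $P$ on $n$ states, the following are equivalent:
	\begin{enumerate}[label=(\roman*)]
		\item $P$ terminates;
		\item the mean of the points $\big(P(x,y),\,P(x,x)+P(y,y)\big)\in\Q^2$, $x\ne y$, lies in their dyadic affine hull;
		\item neither $d_P$ nor $h_P$ is blocked.
	\end{enumerate}
	In particular, finitely many projections can turn $P$ into $\Pi$ if and only if $\Tr(P)=1$ and (iii) holds.
\end{theorem}

The next result needs no rationality.

\begin{theorem}[One word for a subspace of codimension two]\label{thm:universal}
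	There are absolute constants $C,n_0$ such that for each $n\ge n_0$ there is a word of length at most $(\log n)^C$ that maps $P$ to $P_\star$ for every real symmetric transition matrix $P$ with $d_P(1)=0$ and $h_P(1,2)=0$.
\end{theorem}

\subsection{Examples and the role of the assumptions}

In the corollaries, $n$ is at least a sufficiently large absolute constant.

\begin{corollary}[Regular graphs and the path]
	The simple random walk on an $r$-regular simple graph with $n$ vertices, $r\ge1$, can be projected exactly onto the walk on the complete graph if and only if $r/(n-1)\in\D$. The walk on the $n$-vertex path with holding probability $1/2$ at both ends can be projected exactly onto $\Pi$ if and only if $n$ is a power of two. In both cases $(\log n)^{O(1)}$ projections then suffice.
\end{corollary}

\begin{proof}
	We use Theorem \ref{thm:uniform}(ii). For a regular graph that is not complete, the hull is $r^{-1}\D\times\{0\}$ and the mean is $(1/(n-1),0)$. For the path, the hull is $\D^2$ and the mean is $(1/n,2/n)$. The bound on the length follows from Theorem \ref{thm:general}.
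\end{proof}

A projection at most doubles the number of nonzero entries, so the path needs at least $\log_2(n/2)$ projections. Next, we allow the weighted mixtures $\alpha P+(1-\alpha)QPQ$, $\alpha\in[0,1]$, which \citet{CHW} also consider.

\begin{corollary}[Two biased coins]
	Every real symmetric transition matrix $P$ on $n$ states is mapped to $P_\star$ by at most two weighted mixtures followed by $(\log n)^{O(1)}$ projections.
\end{corollary}

\begin{proof}
	If $d_P$ has no zero then it takes both signs, and one weighted transposition produces a state $x$ with $d(x)=0$. In the same way a weighted transposition fixing $x$ produces a zero in $h(x,\cdot)$. Relabel and apply Theorem \ref{thm:universal}.
\end{proof}

\begin{corollary}
	Among the symmetric transition matrices on $n$ states with trace one, those that terminate form a dense set of measure zero. The number of steps needed has no bound depending only on $n$, even for rational $P$.
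\end{corollary}

\begin{proof}
	These matrices form a convex body in $\Pi+\mathcal Z$. No word annihilates $\mathcal Z$, for it would map the indicator of one unordered pair to the constant $1/\binom n2\notin\D$. So the matrices terminating within $k$ steps lie in finitely many proper affine subspaces. On the other hand, fix an integer pair $(d,h)$ with both components nonconstant modulo every odd prime. The dyadic pairs congruent to it modulo the odd part of $n(n-1)$ are dense and are not blocked.
\end{proof}

\begin{remark}[Small levels]
	Theorem \ref{thm:general} fails for a level with three states, a size that is also exceptional in \citet{CGC}. Take $n=3$ and $P=\Pi+A/9$, where $A\in\mathcal Z$ has $d=(1,2,-3)$ and necessarily $h=0$. The matrix with rows $(7,4,5)$, $(7,4,5)$, $(2,8,6)$ is a sum of $16$ permutation matrices and annihilates $d$, so (ii) holds. But each transposition turns $d$ into a nonzero multiple of a permutation of $(1,1,-2)$, which is blocked.
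\end{remark}

\begin{remark}[Irrational entries]
	Condition (ii) of Theorem \ref{thm:uniform} is not sufficient for real $P$. Suppose $n$ is not a power of two, and let $\lambda\in\D^n$ have distinct coordinates with sum one. Take $h=0$ and a small real $d$ whose rational linear relations are spanned by $\mathbf 1$ and $\lambda$, and put $P=\Pi+A$. Then (ii) holds by Lemma \ref{lem:pairs} below. Let $\psi\ne\mathrm{id}$, and suppose that $\sum_xc(x)T_\psi d(x)=0$ for some $c\in\D^n$ with sum one. Then $T_\psi c$ is a relation for $d$ with two equal coordinates, so it is the constant $1/n\notin\D$. Hence $0\notin\aff(T_\psi d)$, and $P$ does not terminate.
\end{remark}

\section{Prescribing a small submatrix exactly}\label{sec:window}

In Sections \ref{sec:window} and \ref{sec:absorb}, $X$ is any set of $n$ states partitioned into levels $X_1,\ldots,X_L$, with $G$ and words defined as before. An \emph{array} is a symmetric map $A:X\times X\to\Q^r$, and a function on $X$ is regarded as a diagonal array. We call $A$ \emph{centered} if $A_\star=0$. The maximum norm is denoted by $|\cdot|$.

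A finite collection of rationals has \emph{size} at most $b$ if it can be written with a common denominator so that this denominator and all numerators are at most $2^b$ in absolute value. An array has \emph{complexity} at most $N$, where $N\ge2$, if $L$, $r$, $\log_2n$ and its size are at most $N$. We write $\poly$ for a quantity bounded by $N^c$ with $c$ an absolute constant. The letter $C$ denotes a sufficiently large absolute constant, which may differ between statements. A word of length $k$ increases the size by at most $k$. We can therefore apply a bounded number of the statements below in succession, each time replacing $N$ by a power of $N$.

Let $F$ be a finite set, each element of which is assigned a level. A \emph{frame} is an injection $\omega:F\to X$ that respects levels, and
\begin{align*}
	A[\omega](s,t):=A(\omega s,\omega t),\qquad s,t\in F.
\end{align*}
Frames are \emph{disjoint} if their images are. Given a linear map $\phi$ on arrays indexed by $F$, the \emph{value} of $\omega$ is $\phi(A[\omega])$, where $A$ is the current array. The next four lemmas are proved in Section \ref{sec:proofs}.

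\begin{lemma}[Mixing frames]\label{lem:mix}
	(a) Given $2^j$ disjoint frames, a word of length $j$ on the union of their images replaces each of the arrays $A[\omega]$ by their mean.

	(b) Let $\lambda_1,\ldots,\lambda_s\in2^{-m}\Z\cap[0,1)$ have sum one. Given $sm$ disjoint frames, $m$ with value $a_i$ for each $i$, a word of length $m$ produces a frame with value $\sum_i\lambda_ia_i$.
\end{lemma}

For $u,v\in\F_2^a$, let $\rho(u,v)$ be the largest index at which $u$ and $v$ differ, with $\rho(u,u):=0$.

\begin{lemma}[Tree averaging]\label{lem:tree}
	There is a word on $\F_2^a$ of length $a(a+1)/2$ that replaces every function on $\F_2^a$ by its mean, and every function on $\F_2^a\times\F_2^a$ by its mean on each set $\{\rho=j\}$.
\end{lemma}

\begin{lemma}[Approximate averaging]\label{lem:approx}
	Let $A$ have complexity at most $N$, and let $U\subseteq X$ contain at least $16$ states of each level. For each $m\ge1$, a word on $U$ of length $O(m+N)$ brings $A$ within $2^{-m}$ of its average over the level-preserving permutations of $U$.
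\end{lemma}

\begin{lemma}[Short generating sets]\label{lem:lattice}
	Let $Y\subset\Z^D$ have size at most $N$, with $D\le N$, and let $\Gamma$ be the lattice it generates. There are generators $y_1,\ldots,y_t\in Y$ of $\Gamma$ and an integer $\kappa$, with $t,\kappa=\poly$, such that for each integer $m\ge0$ every $z\in\D\Gamma\cap2^{-m}\Z^D$ can be written as
	\begin{align*}
		z=\sum_{i=1}^tc_iy_i,\qquad c_i\in2^{-m-\kappa}\Z,\qquad|c_i|\le2^\kappa(|z|+2^{-m}).
	\end{align*}
\end{lemma}

The main result of this section converts a signed dyadic identity into a word. It will be essential that the bounds on the length and on $e$ do not involve the number $K$ of points in a frame.

\begin{proposition}[Exact value on a frame]\label{prop:window}
	Let $A$ be centered of complexity at most $N$, and let $|F|=K$. Let $\phi$ have $D\le N$ coordinates, each a sum of distinct scalar entries. Put
	\begin{align*}
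		\mathcal H:=\aff\{\phi(A[\omega]);~\omega\text{ a frame}\}.
	\end{align*}
	Suppose that $0\in\mathcal H$, that $\Delta\in\mathcal H$ has size at most $N$, and that each level has at least $K^2N^C$ states. Then a word of length $\poly$ produces a frame with value $2^{-e}\Delta$, for some positive integer $e=\poly$.
\end{proposition}

\begin{proof}
	After scaling, $A$ and $\Delta$ are integral. Write $v(\omega)$ for the initial values. As $K\le n$, we have $|v(\omega)|\le2^{\poly}$. After any word, each value is a dyadic convex combination of the initial ones, so it lies in $\mathcal H$ and obeys the same bound. The values of all frames always sum to zero, since $A$ is centered. The integer $e$ and a power of two $S\le n$ are fixed at the end, and until then no quantity written $\poly$ depends on them.

	\emph{Step 1: reserving frames.} By Lemma \ref{lem:lattice}, there are distinct frames $\omega_0,\ldots,\omega_t$, with $t=\poly$, such that the vectors $v(\omega_i)-v(\omega_0)$ generate the lattice $\Gamma$ spanned by all differences of initial values. Since $0\in\mathcal H$, we have $\mathcal H=\D\Gamma$. The vector $-\sum_{i\le t}v(\omega_i)$ is the sum of the remaining values. By Carath\'eodory's theorem it is a nonnegative combination of linearly independent values, and by Cramer's rule the coefficients are at most $2^{\poly}$. So there is a nonnegative measure $\nu$ on $\poly$ frames, of total mass $\|\nu\|\le2^{\poly}$, with
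	\begin{align*}
		\sum_\omega\nu(\omega)v(\omega)=0,\qquad\nu(\omega_i)\ge1\quad(0\le i\le t).
	\end{align*}
	Let $W$ be the union of the images of these frames. The proportion $\eta$ of all frames that meet $W$ satisfies
	\begin{align}\label{eq:eta}
		\eta\le\frac{K|W|}{\min_i|X_i|}\le\frac{\poly}{N^C}.
	\end{align}

	\emph{Step 2: an approximate identity.} Apply Lemma \ref{lem:approx} on $X\setminus W$. After $O(e+N)$ steps, the values of the frames avoiding $W$ are all within $2^{-e}$ of their mean $\beta$. The values on the support of $\nu$ have not changed. By Carath\'eodory's theorem, the mean value of the frames meeting $W$ is a convex combination of at most $D+1$ of their values. Hence $(1-\eta)\beta$, plus a nonnegative combination of mass $\eta$ of these values, equals zero.

	Add $\delta\nu$ to this combination, where $\delta:=1/(n\|\nu\|)\ge2^{-\poly}$, and normalize. We obtain frames $\omega_0,\ldots,\omega_{s-1}$, extending the earlier list, with current values $a_i$ and weights $\theta_i\ge0$ such that
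	\begin{align}\label{eq:approxid}
		\sum_i\theta_ia_i+\Big(1-\sum_i\theta_i\Big)\beta=0,\qquad\sum_i\theta_i\le\eta+\frac1n,\qquad\theta_i\ge\frac\delta2\quad(i\le t).
	\end{align}
	By repeating frames with weight zero, we may take $s=\poly$ to be a power of two, at least $2$, that does not depend on $e$.

	\emph{Step 3: disjoint copies.} Let $W'\supseteq W$ be the union of the images of all the $\omega_i$. Choose $2S$ disjoint copies of $W'$ in $X\setminus W'$, that is, disjoint frames indexed by $W'$, and average them by Lemma \ref{lem:mix}(a). In each copy, the frame corresponding to $\omega_i$ now has the same value $\beta_i$, and $|\beta_i-\beta|\le2^{-e}$. The vectors $a_i$ and $\beta_i$ lie in $2^{-O(e+N)}\Z^D$.

	Next average $W'$ with $S-1$ of the copies. This gives $S$ sets in each of which the frame corresponding to $\omega_i$ has value
	\begin{align*}
		a_i':=\frac{a_i+(S-1)\beta_i}{S}.
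	\end{align*}
	In at least $S$ further copies it still has value $\beta_i$.

	\emph{Step 4: an exact identity.} Round each $\theta_i$ up to a multiple of $2^{-e}$, and then put
	\begin{align*}
		\tau:=\frac1s\Big(1-\sum_i\theta_i\Big),\qquad z:=2^{-e}\Delta-\sum_i\theta_ia_i-\tau\sum_i\beta_i.
	\end{align*}
	Then $z\in\D\Gamma$, its denominator divides $2^{O(e)+\poly}$, and $|z|\le2^{\poly-e}$ by \eqref{eq:approxid}. Lemma \ref{lem:lattice} gives $z=\sum_{i=1}^tc_i(a_i-a_0)$ with $|c_i|\le2^{\poly-e}$. All of $c_i$, $\theta_i$ and $\tau$ lie in $2^{-m}\Z$ for some $m=O(e)+\poly$ that does not depend on $S$.

	Fix $e=\poly$ so large that these bounds give $\sum_i|c_i|\le\delta/2$ and $s2^{-e}\le1/n$. Add $c_i$ to $\theta_i$ for $1\le i\le t$, and subtract $\sum_ic_i$ from $\theta_0$. The weights remain nonnegative, and their sum is unchanged and at most $\eta+2/n$. Now
	\begin{align}\label{eq:exactid}
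		2^{-e}\Delta=\sum_i\theta_ia_i+\tau\sum_i\beta_i=\sum_iS\theta_i\,a_i'+\sum_i\big(\tau-(S-1)\theta_i\big)\beta_i.
	\end{align}
	Let $S=\poly$ be the least power of two that is at least $sm$. For large $C$ there is room for the copies in Step 3, and \eqref{eq:eta} gives $\eta+2/n\le1/(2sS)$. Thus $S\theta_i\le1/(2s)\le\tau\le1/2$. The coefficients on the right of \eqref{eq:exactid} therefore lie in $2^{-m}\Z\cap[0,1)$, and they sum to one. Taking at most one frame from each set in Step 3, we find disjoint frames, $m$ for each of the values $a_i'$ and $\beta_i$. Lemma \ref{lem:mix}(b) completes the proof.
\end{proof}

\section{Absorbing the error of approximate averaging}\label{sec:absorb}

An array is \emph{balanced} if its diagonal vanishes and $\sum_{y\in X_j}A(x,y)=0$ for all $x$ and $j$. Words preserve this property. A state is \emph{null} if its row vanishes. We treat two cases together:
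\begin{enumerate}[label=(\Roman*)]
	\item $L=1$, and $A$ is a function with sum zero that vanishes at some state;
	\item $A$ is balanced, and each level contains two null states.
\end{enumerate}
In case (I), a \emph{trade} is a function $\chi=\mathbf 1_u-\mathbf 1_{u'}$ with $u\ne u'$, and it has type $(1,1)$. In case (II), a trade of type $(i,j)$ is a matrix
\begin{align}\label{eq:trade}
	\chi=(\mathbf 1_u-\mathbf 1_{u'})(\mathbf 1_v-\mathbf 1_{v'})^T+(\mathbf 1_v-\mathbf 1_{v'})(\mathbf 1_u-\mathbf 1_{u'})^T,
\end{align}
where $u,u'\in X_i$ and $v,v'\in X_j$ are four distinct states. Such a matrix is balanced. In both cases the transposition $(u\,u')$ negates $\chi$, so projecting along it deletes $\chi$.

The next lemma reduces $A$ to a fixed remainder $E$ plus trades whose coefficients can be chosen after $E$ is known.

\begin{lemma}[Absorbers]\label{lem:absorb}
	Let $A$ have complexity at most $N$ and satisfy (I) or (II), and let each level have at least $N^C$ states. Fix types $(i_k,j_k)$ for $1\le k\le p$, where $p\le N$. There are an array $E$ and families $\mathcal K_k$ of trades of type $(i_k,j_k)$, with $\poly$ trades in total on pairwise disjoint sets of states, such that the following holds.

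	Suppose that, for each $k$, either $z_k$ or $2z_k$ is the sum of $E$ over a subset of $X_{i_k}\times X_{j_k}$. Then a word of length $\poly$ maps $A$ to
	\begin{align*}
		E+\sum_{k=1}^p\sum_{\chi\in\mathcal K_k}c_\chi\,\chi,\qquad\text{where }c_\chi\in\Q^r\text{ and }\sum_{\chi\in\mathcal K_k}c_\chi=-z_k.
	\end{align*}
\end{lemma}

\begin{proof}
	Scale $A$ to be integral, and let $\Lambda_{ij}$ be the lattice generated by its entries on $X_i\times X_j$. Choose generators of each $\Lambda_{ij}$, and a common $\kappa$, by Lemma \ref{lem:lattice}. Call an array \emph{admissible} if its entries between levels $i$ and $j$ lie in $\D\Lambda_{ij}$, and if it is diagonal in case (I) or has zero diagonal in case (II). Words preserve admissibility.

	We first observe that, for any index set $F$ with $|F|+4\le\min_i|X_i|$, the hull of the arrays $A[\omega]$ consists of all admissible arrays on $F$. In case (II), let $A(x,y)\ne0$, let $s\ne t$ be elements of $F$ with the levels of $x$ and $y$, and let $x_0\ne y_0$ be null states in these levels. Take four frames that agree off $\{s,t\}$, with $\omega s\in\{x,x_0\}$ and $\omega t\in\{y,y_0\}$. The alternating sum of their arrays equals $A(x,y)$ at $(s,t)$ and $(t,s)$, and vanishes elsewhere. In case (I), use two frames that differ at one point in the same way. So the differences span all admissible arrays over $\D$. Each $A[\omega]$ is itself admissible, and the observation follows.

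	\emph{Step 1: creating layers of trades.} For each $k$ and each generator $\xi$ of $\Lambda_{i_kj_k}$, put two abstract trades into $\mathcal K_k$, with coefficients $\xi_\chi=\xi$ and $\xi_\chi=-\xi$. Let $F_0$ be the disjoint union of their point sets. For a power of two $J=2^a$, to be fixed later, put $F:=F_0\times\F_2^a$, and call the $J$ copies of $F_0$ \emph{layers}. Let $\Delta$ equal $\sum_\chi\xi_\chi\chi$ on each layer and vanish between layers. Let $\phi$ list the sums of an array over the sets
	\begin{align*}
		\big\{\big((s,w),(t,w')\big);~\rho(w,w')=j\big\},\qquad s,t\in F_0,\quad0\le j\le a.
	\end{align*}
	As long as $J\le n$, there are $\poly$ such sets, and $\Delta$ is constant on each of them.

	By the observation, Proposition \ref{prop:window} applies and produces a frame with value $2^{-e}\phi(\Delta)$. Identify $F$ with its image, and apply Lemma \ref{lem:tree} to the second coordinate of $F$. The array now equals $2^{-e}\Delta$ on $F\times F$, and its entries between $F$ and $X\setminus F$ do not depend on the layer. In case (II), project once more along the product of $(u\,u')(v\,v')$ over all trades in all layers. This involution fixes $\Delta$.

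	The current array is now $A_0+2^{-e}\Delta$, where $A_0$ is admissible and vanishes on $F\times F$. Moreover, $A_0$ is invariant under the exchange of any two layers, and under the transposition $(u\,u')$ of any trade in any layer.

	\emph{Step 2: the remainder.} The array $A_0$ has sum zero in case (I) and is balanced in case (II). As it vanishes on $F\times F$, its average over the level-preserving permutations of $X\setminus F$ is zero. Lemma \ref{lem:approx} gives a word $T$ on $X\setminus F$ such that
	\begin{align*}
		E:=TA_0\qquad\text{satisfies}\qquad|E|\le n^{-2}\,2^{-e-\kappa-2}.
	\end{align*}
	The bounds on $e$ and on all lengths so far are $\poly$ and do not depend on $J$. Hence there is an integer $\ell=\poly$, independent of $J$ and at least $\kappa+2$, such that $E$ has entries in $2^{-\ell+1}\Z^r$. We now let $J=\poly$ be the least power of two exceeding $\ell+\kappa$. For large $C$, the levels are large enough for Step 1 with this $J$.

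	\emph{Step 3: tuning the coefficients.} Each $2^ez_k$ lies in $\D\Lambda_{i_kj_k}\cap2^{-\ell}\Z^r$ and has norm at most $2^{-\kappa-2}$. Both signs of each generator are available, so Lemma \ref{lem:lattice} gives
	\begin{align*}
		-2^ez_k=\sum_{\chi\in\mathcal K_k}\theta_\chi\xi_\chi,\qquad\theta_\chi=\sum_{l=1}^{J-1}\varepsilon_{\chi,l}2^{-l},\qquad\varepsilon_{\chi,l}\in\{0,1\}.
	\end{align*}
	Number the layers $0,\ldots,J-1$, and start from $A_0+2^{-e}\Delta$. With one involution, delete every trade in layer $0$, and delete $\chi$ in layer $l$ whenever $\varepsilon_{\chi,l}=0$. Then, for $l=J-1,\ldots,1$, project along the exchange of layers $0$ and $l$. Finally, delete all trades outside layer $0$. These $J+1$ steps fix $A_0$ and leave
	\begin{align*}
		A_0+2^{-e}\sum_\chi\theta_\chi\xi_\chi\,\chi,
	\end{align*}
	with the trades placed in layer $0$. Applying $T$, which does not affect them, gives the result.
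\end{proof}

For an integer $m\ge8$ with $2^c\le m<2^{c+1}$, let $b(m):=2^{c-1}$ if $m\le\frac54 2^c$, and $b(m):=2^c$ otherwise. Then
\begin{align}\label{eq:b}
	\tfrac25m\le b(m)\le\tfrac45m,\qquad m-b(m)\le2^c\le m.
\end{align}
In Propositions \ref{prop:vector}--\ref{prop:local}, the array has complexity at most $N$ and each level has at least $N^C$ states.

\begin{proposition}[Functions]\label{prop:vector}
	In case (I), a word of length $\poly$ annihilates $A$.
\end{proposition}

\begin{proof}
	Apply Lemma \ref{lem:absorb} with $p=1$. Choose a set $B$ of $b(n)$ states that contains the point $u$, but not the point $u'$, of each trade. Let $z_1$ be the sum of $E$ over $B$. The resulting function has sum zero on $B$, so averaging over $B$ makes it vanish there. By \eqref{eq:b}, its support then lies in a set whose cardinality is a power of two. Average over that set.
\end{proof}

\begin{proposition}[Balanced arrays]\label{prop:balanced}
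	If $A$ is balanced and each level contains five null states, then a word of length $\poly$ annihilates $A$.
\end{proposition}

\begin{proof}
	We begin with a claim about any array that satisfies (II) and the standing assumptions. Let $b_i=2^{a_i}$, where either $b_i=|X_i|$ for all $i$, or $\frac13|X_i|\le b_i\le\frac9{10}|X_i|$ for all $i$. We claim that there are sets $B_i\subseteq X_i$ with $|B_i|=b_i$ and union $B$, and a word of length $\poly$, after which the array vanishes on $B\times B$ and the states of each $B_i$ have identical rows.

	Given sets $B_i$ identified with $\F_2^{a_i}$, let $\sigma_{i,j}$ be the sum of an array over the unordered pairs in $B_i$ with $\rho=j$, for $1\le j\le a_i$. For $i<i'$, let $\sigma^{ii'}$ be its sum over $B_i\times B_{i'}$. By Lemma \ref{lem:tree}, applied to each $B_i$, it suffices to make all these sums zero.

	Apply Lemma \ref{lem:absorb} with one family for each row of the following table and each choice of its indices. The middle column gives the full effect of adding $c\chi$ on the sums above. If $b_i=|X_i|$, only the first row is used.
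	\begin{center}\small
		\begin{tabular}{lll}
			\toprule
			Position of each trade in the family & Effect of $c\chi$ & Choice of $z_k$\\
			\midrule
			$u,v$ in one half of $B_i$, $u',v'$ in the other, & $+2c$ on $\sigma_{i,j}$, & $\frac12\sigma_{i,j}(E)$\\
			\quad $\rho(u,v)=\rho(u',v')=j<a_i$ & \quad $-2c$ on $\sigma_{i,a_i}$ & \\[2pt]
			$u,v\in B_i$, $\rho(u,v)=a_i$, $u',v'\in X_i\setminus B_i$ & $+c$ on $\sigma_{i,a_i}$ & $\sum_j\sigma_{i,j}(E)$\\[2pt]
			$u\in B_i$, $v\in B_{i'}$, $u',v'\notin B$, $i<i'$ & $+c$ on $\sigma^{ii'}$ & $\sigma^{ii'}(E)$\\
			\bottomrule
		\end{tabular}
	\end{center}
	The halves of $B_i$ are determined by the last coordinate. We choose the sets $B_i$ and their labellings \emph{after} the lemma has supplied the trades. There are only $\poly$ trades, on disjoint sets of states, so for large $C$ they can be given these positions greedily. If all three rows are used, the stated $z_k$ make all the sums zero. If $B=X$, the first row makes $\sigma_{i,j}=0$ for $j<a_i$, and the other sums vanish because the array is balanced. This proves the claim.

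	Now set aside three null states $x_i,x_i',x_i''$ in each level. Apply the claim to the remaining states with $b_i=b(|X_i|)$, and pick $w_i\in B_i$. For each $j$, the function
	\begin{align*}
		y\mapsto\big(A(w_i,y)\big)_{i\le L},\qquad y\in X_j\setminus\big(B_j\cup\{x_j',x_j''\}\big),
	\end{align*}
	formed from the current array, has sum zero and vanishes at $x_j$. Annihilate it by Proposition \ref{prop:vector}. The word used for one level does not change the functions of the other levels, so the total length is $\poly$. All states of $B$ are now null, and so are all $x_j'$ and $x_j''$.

	By \eqref{eq:b}, there are sets $Y_i$ with $X_i\setminus B_i\subseteq Y_i\subseteq X_i$ whose cardinalities are powers of two. The array is supported on their union, where it satisfies (II). The claim, applied to this union with $b_i=|Y_i|$, annihilates it.
\end{proof}

Let $\widehat A$ be the array obtained from $A$ by appending the row sums $\big(\sum_{y\in X_j}A(x,y)\big)_{j\le L}$ to each diagonal entry $A(x,x)$, and zeros to the other entries. The map $A\mapsto\widehat A$ is linear and commutes with $G$. The next result says that a dyadic identity on six states per level is enough.

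\begin{proposition}[A local criterion]\label{prop:local}
	Let $A$ be centered, and let $F$ have six elements of each level. If $0\in\aff\{\widehat A[\omega];~\omega\text{ a frame}\}$, then a word of length $\poly$ annihilates $A$.
\end{proposition}

\begin{proof}
	Apply Proposition \ref{prop:window} to $\widehat A$, with $\phi$ the identity and $\Delta=0$. We may then assume that $\widehat A$ vanishes on $Z\times Z$, where $Z$ has six states in each level. Let $Z'\subset Z$ have five states in each level. For each $j$, the function
	\begin{align*}
		y\mapsto\big(\widehat A(y,y),\,(A(z,y))_{z\in Z'}\big),\qquad y\in X_j\setminus Z',
	\end{align*}
	vanishes at the sixth state. It has sum zero, because $\widehat A$ is centered and vanishes on $Z\times Z$. Annihilate it by Proposition \ref{prop:vector}, which leaves the functions of the other levels unchanged. Afterwards the array is balanced and all states of $Z'$ are null, so Proposition \ref{prop:balanced} applies.
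\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
	Clearly (iii) implies (i), and expanding a word shows that (i) implies (ii). Assume (ii). First project along the transposition of each two-state level. These transpositions are central in $G$, so (ii) still holds. Let $A$ be the resulting matrix minus $P_\star$. Let $S$ be the union of the levels with at most two states, and put $X:=\mathcal X\setminus S$. Then $A$ is invariant under the level-preserving permutations of $S$ and vanishes on $S\times S$. If $X$ is empty, we are done.

	Define an array $A'$ on $X$ as follows. For $x\in X_i$ and $y\in X_j$ with $i\le j$, put $A'(x,y)=A'(y,x):=A(x,y)$. This is consistent, since a reversible matrix is symmetric within each level. Append $(A(x,s))_{s\in S}$ to the diagonal entry at $x$, and zeros to the other entries. The construction commutes with relabelling. By detailed balance, a word on $X$ that annihilates $A'$ also annihilates $A$.

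	Each entry of $P_\star$ is the mean of $P$ over an orbit of $G$ on pairs of states, so $A'$ has complexity $\poly$. It is centered. By (ii) there are $\mu(g)\in\D$ with sum one such that $\sum_g\mu(g)\widehat{A'}[g\circ\omega]=0$ for every frame $\omega$. Proposition \ref{prop:local} gives (iii).
\end{proof}

\section{The uniform case with arbitrary denominators}\label{sec:uniform}

\subsection{A word that does not depend on the chain}

We first show that separate conditions on $d$ and $h$ imply the hypothesis of Proposition \ref{prop:local}. The reason is that $n$ and $n-1$ are coprime.

\begin{lemma}\label{lem:pairs}
	Let $n\ge8$, let $A$ be a tuple of matrices in $\mathcal Z$, and define the vector-valued $d$ and $h$ by \eqref{eq:dh}. If $0\in\aff(d)$ and $0\in\aff(h)$, then
	\begin{align}\label{eq:pairs}
		0\in\aff\big\{\big(A(x,y),\,d(x)+d(y)\big);~x\ne y\big\},
	\end{align}
	and $0\in\aff\{A[\omega]\}$, where $\omega$ ranges over the frames with six points.
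\end{lemma}

\begin{proof}
	Put $w(x,y):=(h(x,y),\,d(x)+d(y))$. These vectors are the images of the points in \eqref{eq:pairs} under an invertible linear map. Consider the dyadic linear combinations of the $w(x,y)$ that vanish. Their coefficient sums form an ideal $\mathfrak a$ of $\D$. The combinations
	\begin{align*}
		w_x:=\sum_{y\ne x}w(x,y)=\big(0,\,(n-2)d(x)\big),\qquad(n-2)w(x,y)-w_x-w_y=\big((n-2)h(x,y),\,0\big)
	\end{align*}
	have coefficient sums $n-1$ and $-n$. The two hypotheses therefore give $n-1\in\mathfrak a$ and $n\in\mathfrak a$. So $1\in\mathfrak a$, which is \eqref{eq:pairs}.

	Fix $x\ne y$ and a six-point frame $\omega$ avoiding both. Let $M_s$ be the mean of the two arrays obtained from $A[\omega]$ by moving the point $s$ to $x$ or to $y$. Let $M_{st}$ be the mean of the two obtained by moving $(s,t)$ to $(x,y)$ or to $(y,x)$. The combination
	\begin{align*}
		\sum_{s<t}M_{st}-4\sum_sM_s+10A[\omega]
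	\end{align*}
	has coefficient sum one. For any $s\ne t$, the terms that move both points have total weight $1$. Those that move only $s$ have total weight $4-4=0$, as do those that move only $t$. So the terms that move neither also have total weight $0$. Hence every off-diagonal entry of the combination is $A(x,y)$, and every diagonal entry is $\frac12(d(x)+d(y))$. Combining these arrays with the coefficients from \eqref{eq:pairs} gives zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
	Partition $\{3,\ldots,n\}$ into $O(\log n)$ sets whose cardinalities are powers of two, and apply Lemma \ref{lem:tree} to each. This word has length $O(\log^3n)$ and does not change $d(1)$ or $h(1,2)$. It makes every matrix constant on each class of a fixed partition of the pairs of states into $O(\log^2n)$ classes.

	Let $\mathcal U$ be the space of matrices in $\mathcal Z$ that are constant on these classes and have $d(1)=h(1,2)=0$. It is defined by linear equations in $O(\log^2n)$ unknowns, with integer coefficients of absolute value at most $n$. By Cramer's rule it has an integer basis $A_1,\ldots,A_r$ of size $(\log n)^{O(1)}$. The array $(A_1,\ldots,A_r)$ is centered and has zero row sums, and by Lemma \ref{lem:pairs} it satisfies the hypothesis of Proposition \ref{prop:local}. For large $n$, a word of length $(\log n)^{O(1)}$ therefore annihilates it, and hence annihilates all of $\mathcal U$.
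\end{proof}

\subsection{A descent that avoids congruences}

It remains to produce the two zeros required by Theorem \ref{thm:universal}. Proposition \ref{prop:window} cannot be applied directly, since the entries of $P$ may have far more than $n$ digits. We first shorten them by a descent in the spirit of \citet{CGC}, modified to keep $h$ from becoming blocked.

\begin{lemma}[Descent]\label{lem:descent}
	Let $|U|=m$ be at least a sufficiently large absolute constant, and let $f:U\to\Q$ have sum zero and not be blocked. Let $M\le m$ be an odd positive integer, and let $h$ be a $\D$-valued function on the unordered pairs of $U$ that is nonconstant modulo each prime factor of $M$. Then there is a word after which $f$ has a zero and takes values in $\{0,c,-c\}$ for some $c$, while $h$ is still nonconstant modulo each prime factor of $M$.
\end{lemma}

\begin{proof}
	We may assume that $f$ is a nonzero primitive integer function. At any moment, call a transposition \emph{forbidden} if projecting along it would make $f$ constant modulo an odd prime factor of $m$, or $h$ constant modulo a prime factor of $M$. We use only transpositions that are \emph{allowed}, meaning not forbidden, and we may multiply $f$ by $2$. So $f$ never becomes blocked.

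	We count the forbidden transpositions for one prime $p$. Suppose that $(x\,y)$ makes $f$ congruent to a constant $\gamma$. Then $\gamma$ is the majority residue of $f$, and $f-\gamma$ has support exactly $\{x,y\}$ modulo $p$. So there is at most one such transposition.

	Similarly, if $(x\,y)$ makes $h$ congruent to $\gamma$, then $\gamma$ is the majority residue of $h$, and $(x\,y)$ negates $h-\gamma$ modulo $p$. Two such transpositions cannot share a point. Otherwise all three transpositions of a triple would negate $h-\gamma$, and since each unordered pair is fixed by one of the three, we would have $h\equiv\gamma$. Also, each such transposition meets any given pair on which $h\not\equiv\gamma$. So there are at most two. In all, at most $k:=\lceil3\log_2m\rceil$ transpositions are forbidden at any moment.

	A nonconstant function on a set $V$ takes unequal values on at least $|V|-1$ pairs. This gives the following fact.
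	\begin{itemize}
		\item[$(*)$] Let $f$ be integral, and let it be nonconstant but of constant parity on a set $V$ with $|V|\ge k+3$. Then allowed steps inside $V$ lead to an integral function with smaller $\sum f^2$ in which exactly two states have changed parity.
	\end{itemize}
	Indeed, keep averaging allowed pairs in $V$ with unequal values, avoiding the at most one pair that would make $f$ constant on $V$. Each step decreases the integer $\sum f^2$, so some step must change the parity of its pair. Stop at the first such step.

	Double $f$ and apply $(*)$ with $V=U$, so that exactly two values are odd. If exactly $s$ values are odd and $s$ is small compared with $m$, average each of them in turn with its own even value, using allowed transpositions, and then double $f$. Now exactly $2s$ values are odd. Repeat until $k+3\le s\le2k+6$.

	Call an integral function \emph{rich} if each parity occurs at least $s$ times. The current $f$ is rich. Among the rich functions reachable from it by allowed steps, without further doubling, move to one with least $\sum f^2$. Let $U_0$ be a largest parity class and $U_1$ the other. By $(*)$ and minimality, $f$ equals a constant $a$ on $U_0$.

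	Suppose that $|f-a|$ is nonconstant on $U_1$. Then some allowed pair $x,y\in U_1$ has $|f(x)-a|\ne|f(y)-a|$. Averaging it decreases $\sum f^2$ and gives an integer different from $a$. If its parity is that of $U_1$, the new function is rich. If not, $(*)$ with $V=U_0\cup\{x,y\}$ makes it rich again. Both cases contradict minimality.

	Hence $|f-a|$ equals an odd constant $c$ on $U_1$. By \eqref{eq:blocked} we have $0\in\aff(f)=a+c\D$, so $c$ divides $a$. But $f$ is nonconstant, has mean zero and takes values in $[a-c,a+c]$, so $|a|<c$. Thus $a=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
	After any word, each of the points in (ii) is a dyadic convex combination of the original points. For $P_\star$ they all equal the mean. So (i) implies (ii). Taking linear images and using \eqref{eq:blocked} shows that (ii) implies (iii).

	Assume (iii), and write $d,h$ for the current images of $d_P,h_P$. We may rescale them separately. By Theorem \ref{thm:universal}, it suffices to reach $d(u)=0$ and $h(u,y)=0$ for some $u\ne y$. If $h=0$, this follows from Lemma \ref{lem:descent} with $f=d$ and $M=1$. Otherwise scale $h$ to be primitive, let $M$ be the odd part of $n-1$, and apply the lemma with $f=d$. After rescaling, $d$ takes values in $\{0,\pm1\}$ and has a zero, while $h$ is integral and nonconstant modulo each prime factor of $M$.

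	We next replace $h$ by a function with few digits and the same residues. Consider the \emph{four-cycle sums}
	\begin{align*}
		h(u,v)-h(u,v')-h(u',v)+h(u',v')
	\end{align*}
	over distinct states $u,u',v,v'$. Suppose that they all vanish in a field where $n-2\ne0$. Then $h(u,\cdot)-h(u',\cdot)$ is constant off $\{u,u'\}$ and has sum zero there, so it vanishes. Thus $h$ is invariant under all transpositions, and is constant.

	Over the reals, this argument shows that no nonzero balanced matrix is orthogonal to all trades \eqref{eq:trade}. So the trades span the balanced matrices. Expand $h$ in a basis of trades, and reduce each coefficient into $[0,M)$ by subtracting an integer multiple of $M$. This gives a balanced integral $\tilde h\equiv h\pmod M$ with $|\tilde h|\le n^3$. Only primes dividing $M$ could block $\tilde h$, so it is not blocked. These primes do not divide $n-2$, so the same argument shows that the greatest common divisor $g$ of the four-cycle sums of $\tilde h$ is coprime to $M$.

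	Let $\tilde A\in\mathcal Z$ correspond to $(d,\tilde h)$. It has size $O(\log n)$ and the same four-cycle sums as $\tilde h$. Let $\mathcal H$ be the hull of the arrays $\tilde A[\omega]$ over frames indexed by $\{u,u',v,v'\}$. By Lemma \ref{lem:pairs}, restricted to four of the six points, $0\in\mathcal H$. The alternating sum of $\tilde A[\omega]$ over the group generated by $(u\,u')$ and $(v\,v')$ is the trade $\chi$ multiplied by the four-cycle sum at $\omega$. Hence $g\chi\in\mathcal H$.

	For large $n$, Proposition \ref{prop:window} gives a word $T$ and four states, again denoted $u,u',v,v'$, on which $T\tilde A=2^{-e}g\chi$. Thus $Td$ vanishes at these states, and
	\begin{align*}
		Th(u,v)\equiv2^{-e}g,\qquad Th(u,u')\equiv0\pmod M.
	\end{align*}
	The row $Th(u,\cdot)$ is a dyadic function on $n-1$ states with sum zero. It is nonconstant modulo each odd prime factor of $n-1$, so it is not blocked. Apply Lemma \ref{lem:descent} to this row, now with $M=1$. The resulting word fixes $u$, so it preserves $d(u)=0$, and it produces a state $y$ with $h(u,y)=0$.
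\end{proof}

\section{Proofs of auxiliary results}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:mix}}

For (a), index the frames by $\F_2^j$ and project along the $j$ involutions that translate the index by a basis vector.

For (b), whenever the $j$th binary digit of $\lambda_i$ is $1$, mark a new frame of value $a_i$ and give it weight $2^{-j}$. For $j=m,\ldots,1$, proceed as follows. The marked weights sum to one and are powers of two that are at least $2^{-j}$, so an even number of them equal $2^{-j}$. Pair these frames, and project along the involution that exchanges the frames in each pair. Keep one frame of each pair marked, with weight $2^{-j+1}$. The weighted sum of the marked values is unchanged. At the end a single marked frame, of weight one, remains.

\subsection{Proof of Lemma \ref{lem:tree}}

For fixed $j$, the involutions $u\mapsto u+e_j$ and $u\mapsto u+u_le_j$, $l>j$, commute. They generate the maps that add to $u_j$ an affine function of $u_{j+1},\ldots,u_a$. Project along them for $j=a,\ldots,1$. The effect is to average over the random map $g$ given by
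\begin{align*}
	(gu)_j=u_j+\ell_j(u_{j+1},\ldots,u_a),
\end{align*}
where the $\ell_j$ are independent uniform affine functions. Each $gu$ is uniform. If $\rho(u,v)=m$, the bits $(gu)_j$ and $(gv)_j$ are equal for $j>m$, different for $j=m$, and independent for $j<m$. Hence $(gu,gv)$ is uniform on $\{\rho=m\}$.

\subsection{Proof of Lemma \ref{lem:approx}}

Let $\psi$ consist of independent uniform maximum matchings of the sets $U\cap X_i$. In a set with $k$ states, $\psi$ sends a point to a given other point with probability at least $1/k$. It sends an ordered pair of distinct points to a given disjoint such pair with probability at least $1/(k(k-1))$. As $k\ge16$, the law of $(\psi x,\psi y)$ is therefore within total variation distance $1/4$ of the uniform law on the orbit of $(x,y)$ under the level-preserving permutations of $U$.

It follows that the self-adjoint operator $E\mapsto\mathbb E[E^\psi]$ has norm at most $1/2$ on the arrays with mean zero on each orbit. For such arrays, in the Euclidean norm,
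\begin{align*}
	\mathbb E\|T_\psi E\|_2^2=\tfrac12\|E\|_2^2+\tfrac12\langle E,\mathbb E[E^\psi]\rangle\le\tfrac34\|E\|_2^2.
\end{align*}
Some $\psi$ does at least as well as this bound. Apply this repeatedly to $A$ minus its average, whose initial norm is at most $2^{O(N)}$.

\subsection{Proof of Lemma \ref{lem:lattice}}

Choose a basis of the real span of $Y$ from $Y$, and let $\Gamma_0$ be the lattice it generates. Let $\Gamma_1$ be the lattice of all integer points in this span. The index $I=[\Gamma_1:\Gamma_0]$ is at most $2^{\poly}$ by Hadamard's inequality. Adjoining an element of $Y$ outside the current lattice at least halves the index, so at most $\log_2I$ further elements generate $\Gamma$.

The vector $2^mz$ lies in $\Gamma_1$, and its order in $\Gamma_1/\Gamma$ is a power of two that is at most $I$. So $2^{m+\kappa_0}z\in\Gamma$, where $\kappa_0=\lceil\log_2I\rceil$. Write this vector as an integer combination of the generators. Since $I\Gamma_1\subseteq\Gamma_0$, the coefficients of the adjoined generators can be taken in $[0,I)$. After division by $2^{m+\kappa_0}$ they are at most $2^{-m}$. Cramer's rule then bounds the coefficients of the basis vectors by $2^{\poly}(|z|+2^{-m})$.

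\section{Appendix: notation}

\begin{center}
	\begin{tabular}{ll}
		\toprule
		\textbf{Symbol} & \textbf{Meaning}\\
		\midrule
		$G$ & Group of level-preserving permutations\\
		$T_\psi$ & Projection $A\mapsto\frac12(A+A^\psi)$ along an involution $\psi$\\
		$P_\star$ & Average of $P$ over $G$\\
		$\D$, $\aff$ & Dyadic rationals, dyadic affine hull\\
		$d$, $h$ & Components of a matrix in $\mathcal Z$, see \eqref{eq:dh}\\
		$A[\omega]$ & Restriction of an array to the frame $\omega$\\
		$\widehat A$ & The array $A$ with its row sums appended\\
		$\rho(u,v)$ & Largest index at which $u,v\in\F_2^a$ differ\\
		$\chi$ & A trade, see \eqref{eq:trade}\\
		\bottomrule
	\end{tabular}
\end{center}

\end{document}
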